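# Lipschitz Reward-Mixing MDPs are Learnable with an Exponent Independent of the Number of Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reward-mixing Markov decision processes (RMMDPs) on metric spaces. Each episode is governed by one of $M$ hidden reward models, and the task is to find an $\epsilon$-optimal history-dependent policy. In the tabular case, Kwon, Efroni, Caramanis and Mannor showed that roughly $(SA)^{2M-1}/\epsilon^2$ episodes suffice and that the power of $SA$ must grow with $M$. On a discretized Lipschitz problem of state-action dimension $D$, their bound becomes $\epsilon^{-(2M-1)D-2}$. We show that $M$ does not belong in this exponent. For every fixed $M$, $\tilde O(\epsilon^{-(D+2)})$ episodes suffice if the dynamics are known or the state space is a fixed finite set. This is the rate of a single Lipschitz bandit. For unknown dynamics on a state space of dimension $D_S$, we obtain $\tilde O(\epsilon^{-(D+D_S+2)})$. We assume no separation, reachability or lower bound on the mixing weights. The proof interpolates reward moments on sparse grids adapted to the dynamics. A lower bound of order $\epsilon^{-(D+2)}\log^{\lfloor\sqrt M\rfloor-1}(1/\epsilon)$ shows that the cost of the contexts moves into the power of the logarithm.

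## 1 Introduction

Many decision problems involve a hidden type, such as a patient's condition or a user's taste, that stays fixed during an interaction. In an RMMDP the type affects the rewards but not the transitions [2]. Kwon et al. [1] proved that reward moments of degree at most $d=\min(2M-1,H)$ control the trajectory distribution of every policy, where $H$ is the horizon. Estimating these moments costs about $(SA)^d/\epsilon^2$ episodes, and $(SA)^{\Omega(\sqrt M)}/\epsilon^2$ episodes are necessary.

Actions such as doses and prices are continuous. A Lipschitz problem of dimension $D$ is usually handled by passing to a net with $SA\approx\epsilon^{-D}$. The upper bound of [1] then has exponent $dD+2$, and by its lower bound no worst-case tabular guarantee gives an exponent below $\Omega(D\sqrt M)$. This leads to our question:

> *Do latent contexts multiply the dimension of a continuous control problem?*

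The hard instance of [1] suggests that they may not. It hides several special actions that are informative only when played together. Under a Lipschitz condition, a special region of radius $h_j$ changes a reward probability by at most $h_j$. The joint signal is then $\prod_j h_j$, and it matters only if it exceeds $\epsilon$. The number of hiding places is therefore $\prod_j h_j^{-D}\le\epsilon^{-D}$, however many factors there are. We prove that this count is correct for all instances.

### 1.1 Our Contributions

For fixed $M$ and $D$, the upper bounds below hide factors polynomial in $H$, in the number of reward values and in $\log(1/\epsilon)$.

1. With known dynamics, $\tilde O(\epsilon^{-(D+2)})$ episodes suffice on arbitrary metric state and action spaces (Theorem 4.6).
2. With unknown dynamics, $\tilde O(\epsilon^{-(D+D_S+2)})$ episodes suffice. For a fixed finite state space the exponent is again $D+2$. In general it is the exponent that the reward-free bound $S^2A/\epsilon^2$ for a *single* MDP [9] gives on a net.
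3. On some spaces $\Omega(\epsilon^{-(D+2)}\log^{\lfloor\sqrt M\rfloor-1}(1/\epsilon))$ episodes are necessary (Theorem 5.1). So $D+2$ is optimal, and the power of the logarithm must grow with $M$.

We do not know whether the extra $D_S$ in the second item is necessary. As in [1], the guarantees concern samples and not computation.

### 1.2 Related Work

**Latent contexts.** Tabular RMMDPs were studied in [2] for $M=2$ and in [1] for general $M$, building on work on mixtures of product distributions [5]. General latent MDPs admit a $\mathrm{poly}(S,A)^M$ bound [4]. That work switches policies at intermediate times, as we do. With a single state, the power of $A$ can be made independent of $M$ [3]. That method replays a small set of arms at every step, which an MDP need not allow. Our Lemma 4.1 is an averaged form of [1, Theorem 4.2], and our lower bound is a multiscale version of the construction in [1, 5].

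**Learning in metric spaces.** Without contexts, the exponent $D+2$ is standard for Lipschitz bandits [6] and MDPs [8]. Our total variation condition on the transitions is the one used in [7, 8].

**Mixed smoothness.** Sparse grids go back to Smolyak [11, 12]. Dimension-free rates, up to logarithms, are known for tensor-product regression [13] and for mixtures of smooth product densities [14, 15]. These statistical results concern one sampling distribution. Control requires accuracy under all policies at once, and this distinction causes the tabular hardness in [1]. Classical sparse grids also require queries at prescribed points, whereas an agent cannot choose its states.

**Reward-free exploration.** We learn the dynamics by the method of [10]. Exploration by maximizing a concave function of an occupancy measure appears in [16].

## 2 Preliminaries

**Definition 2.1 (RMMDP).** An RMMDP $\mathcal M$ has states $\mathcal S$, actions $\mathcal A$, horizon $H$, dynamics $(\nu,T)$ and a mixture $\theta=(w_m,\mu_m)_{m=1}^M$. An episode draws a hidden context $m\sim w$ and, independently, $s_1\sim\nu$. At $x_t=(s_t,a_t)$ it draws $r_t\sim\mu_m(x_t,\cdot)$ and, independently, $s_{t+1}\sim T_{x_t}$. Rewards lie in a known set $\mathcal Z\subseteq[-1,1]$ of size $Z$.

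The value of a history-dependent policy is $V^\pi=\mathbb E_\pi\sum_t r_t$, and $V^*=\max_\pi V^\pi$. To avoid measurability issues we take $\mathcal S$ and $\mathcal A$ finite but arbitrarily large. Their cardinalities do not enter the bounds.

Both spaces carry known metrics bounded by $1$. On $\mathcal X=\mathcal S\times\mathcal A$ we use their maximum $\rho$.

**Assumption 2.2 (Dimension).** For every integer $l\ge0$, a set of states with pairwise distances above $2^{-l}$ has at most $N_S2^{lD_S}$ elements. The same holds for actions with $N_A,D_A$. Put $N=N_SN_A$ and $D=D_S+D_A$.

**Assumption 2.3 (Lipschitz model).** For all $x,x'$ and $m$,
$$\mathrm{TV}(T_x,T_{x'})\le\rho(x,x'),\qquad \mathrm{TV}(\mu_m(x,\cdot),\mu_m(x',\cdot))\le\rho(x,x').$$

Other Lipschitz constants $B$ and Hölder exponents $\alpha\le1$ are covered by the metric $\min(1,B\rho^\alpha)$. The discrete metric on $S$ states has $N_S=S$ and $D_S=0$.

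**Nets and cells.** Fix a depth $L$, and put $h=2^{-L}$ and $J=3L+3$. Choose nested maximal $2^{-l}$-separated sets $\mathcal S_0\subseteq\dots\subseteq\mathcal S_L$ and $\mathcal A_0\subseteq\dots\subseteq\mathcal A_L$. Let $\mathcal X_l=\mathcal S_l\times\mathcal A_l$.

Working coordinatewise, let $[x]=x^{(L)}$ be the point of $\mathcal X_L$ nearest to $x$. Let $x^{(l)}$ be the point of $\mathcal X_l$ nearest to $x^{(l+1)}$. These points are the *ancestors* of $x$. The *cell* $c_l(x)$ consists of all points with ancestor $x^{(l)}$. Cells are nested. Level $l$ has at most $N2^{lD}$ cells, each of diameter at most $2^{2-l}$.

**Notation.** A policy is *blind* if it ignores rewards. It may randomize and use the whole state-action history. A *path* is a sequence $\tau=(x_1,\dots,x_H,s_{H+1})$. For times $\mathbf t=(t_1<\dots<t_q)$ write $x_{\mathbf t}=(x_{t_1},\dots,x_{t_q})$. For a signed measure $\sigma$, write $\sigma[g]=\sum_y\sigma(y)g(y)$, and let $|\sigma|$ be its pointwise absolute value. The moments are
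$$\mathbf M_\theta(\mathbf x,\mathbf z)=\sum_m w_m\prod_{j=1}^q\mu_m(x_j,z_j).$$
Under a blind policy, $\mathbb P(r_{\mathbf t}=\mathbf z\mid\tau)=\mathbf M_\theta(x_{\mathbf t},\mathbf z)$. For accuracy $\epsilon$ and failure probability $\eta$ in $(0,1)$, set
$$d=\min(2M-1,H),\qquad \Lambda=(D+1)MHZ\log_2\frac{4N}{\epsilon\eta}.$$

## 3 Learning from Moments on Sparse Grids

### 3.1 Overview of Our Approach

Moments are smoother than general Lipschitz functions on $\mathcal X^q$. Define a norm recursively by $\|g\|_{\rm mix}=|g|$ for $q=0$ and
$$\|g\|_{\rm mix}=\max\left\{\max_x\|g(x,\cdot)\|_{\rm mix},\ \max_{x\ne x'}\frac{\|g(x,\cdot)-g(x',\cdot)\|_{\rm mix}}{\rho(x,x')}\right\}.$$
A product of $[0,1]$-valued $1$-Lipschitz functions of separate variables has norm at most $1$. Hence
$$\|\mathbf M_\theta(\cdot,\mathbf z)\|_{\rm mix}\le1.\tag{1}$$

Now telescope each argument along its ancestors. The mixed difference at levels $(l_1,\dots,l_q)$ has size about $2^{-\sum_j l_j}$, so terms with $\sum_j l_j>L$ can be dropped. The remaining terms use at most $((L+1)N)^q h^{-D}$ tuples, instead of $N^qh^{-qD}$. This is Smolyak's grid.

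Two obstacles remain. A tuple may be reachable while its grid neighbours are not, and the agent cannot select a state within a cell. We handle both for one target policy at a time. We then show that logarithmically many targets suffice for each $\mathbf t$.

The algorithm maintains a set $\mathcal C$ of mixtures. Its *width* at a net tuple $\mathbf x\in\mathcal X_L^q$ is
$$\omega(\mathbf x)=\sup_{\theta,\theta'\in\mathcal C}\ \max_{\mathbf z}\ |\mathbf M_\theta(\mathbf x,\mathbf z)-\mathbf M_{\theta'}(\mathbf x,\mathbf z)|.$$
Let $R=\lceil\log_2(N^dh^{-dD-1})\rceil$. We take $L$ to be the least positive integer with
$$200H^3R\,(32HZJ)^d\,h\le\epsilon.\tag{2}$$
Then $J,R\le\Lambda^{O(1)}$ and $1/h\le\Lambda^{O(d)}/\epsilon$.

> **Algorithm 1: Sparse-Grid Moment Matching**
>
> 1. If the dynamics are known, use them as the *reference dynamics*. Otherwise learn reference dynamics on $\mathcal X_L$ (Lemma 4.5), and round all observed states to $\mathcal S_L$.
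> 2. Let $\mathcal C$ be the set of all Lipschitz mixtures with $M$ contexts.
> 3. For each $\mathbf t$ of length $1\le q\le d$, and for $r=1,\dots,R$:
>    - Under the reference dynamics, choose a blind $\pi$ maximizing $\sum_{\mathbf x}\omega(\mathbf x)\min\{\mathbb P_\pi([x_{\mathbf t}]=\mathbf x),2^{r-R}\}$.
>    - Collect episodes with the policy $\psi$ that Lemma 4.2 assigns to $\pi$.
>    - Remove from $\mathcal C$ the mixtures that fail the test of Lemma 4.3.
> 4. Return an optimal policy for the reference dynamics and any member of $\mathcal C$.

### 3.2 Exploration with Random Representatives

The policy $\psi$ represents each cell by a random point. Its action is the net action of the cell, and its state is the one at which the target policy arrives there.

To compare two representatives $y,y'$, we use only the common part $T_y\wedge T_{y'}$ of their transitions. On this part, the two episodes can be continued identically and the moments differ by at most $\rho(y,y')$. The remaining part has mass at most $\rho(y,y')$. In both cases we gain a factor $\rho(y,y')$, so later coordinates can be resolved more coarsely by that factor.

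### 3.3 Eliminating Models

With known dynamics, the construction gives explicit linear estimators of the moments. With estimated dynamics, these estimators may be biased. We then use the construction's weights only in the analysis, and run a separate regression test for each tuple of actions. Each test involves functions of the states alone, which costs a factor $h^{-D_S}$. Appendix A.3 specifies both tests.

## 4 Main Theoretical Results

The first lemma reduces the problem to average moment errors under blind policies.

**Lemma 4.1 (Averaged Moment Closeness).** Consider two RMMDPs with the same dynamics and $M$-context mixtures $\theta,\theta'$. Let $\Delta(\mathbf x)=\max_{\mathbf z}|\mathbf M_\theta(\mathbf x,\mathbf z)-\mathbf M_{\theta'}(\mathbf x,\mathbf z)|$. Suppose $\mathbb E_\pi\Delta(x_{\mathbf t})\le\zeta$ for every blind $\pi$ and every $\mathbf t$ of length at most $d$. Then under every history-dependent policy, the two trajectory distributions are within $(4HZ)^d\zeta$ in $\ell_1$.

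The next lemma is our main tool. Its variance bound has the power $h^{-D}$ for every degree $q$.

**Lemma 4.2 (Sparse Grids along Trajectories).** Fix Lipschitz dynamics, times $\mathbf t$ of length $q$, and a blind policy $\pi$. There is a blind policy $\psi$ with the following property, where $Q$ denotes the law of $x_{\mathbf t}$ under $\psi$. Each path $\tau$ of positive probability under $\pi$ has a signed measure $\sigma_\tau$ on $\mathcal X^q$ and numbers $b_\tau,v_\tau\ge0$ such that, for all $g:\mathcal X^q\to\mathbb R$:

- **(a)** $|g(x_{\mathbf t})-\sigma_\tau[g]|\le b_\tau\|g\|_{\rm mix}$, and $\mathbb E_\pi b_\tau\le(8J)^qh$.
- **(b)** $|\sigma_\tau|[|g|]\le\sqrt{v_\tau Q[g^2]}$, and $\mathbb E_\pi v_\tau\le(J^2N)^qh^{-D}$.
- **(c)** $\mathbb E_\pi|\sigma_\tau|\le J^qQ$ as measures.
- **(d)** In every tuple in the support of $\sigma_\tau$, the $j$-th action is an ancestor of $a_{t_j}$.

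Put $\delta=12H^2(8J)^dh$, $\xi=30H^2h$ and $\eta'=\eta/(2dH^dR)$.

**Lemma 4.3 (One Round).** Suppose the dynamics are known, or the conclusion of Lemma 4.5 holds. With probability at least $1-\eta'$, the true mixture passes the test of a given round, and the new width satisfies
$$\mathbb E_\pi\,\omega([x_{\mathbf t}])\le\delta$$
under the reference dynamics. The round uses $N^dh^{-(D+2)}\Lambda^{O(d)}$ episodes with known dynamics, and $N_SN^dh^{-(D+D_S+2)}\Lambda^{O(d)}$ otherwise.

The choice of targets turns these guarantees for single policies into a uniform one.

**Lemma 4.4 (From a Few Policies to All Policies).** Let $\mathcal K$ be a compact convex set of distributions on a set of at most $2^R\delta$ points. Let $1\ge\omega_0\ge\dots\ge\omega_R\ge0$ be functions on this set. Suppose that, for each $r\ge1$, the distribution $P_r$ maximizes $\sum\omega_{r-1}\min(P,2^{r-R})$ over $\mathcal K$ and satisfies $P_r[\omega_r]\le\delta$. Then $P[\omega_R]\le(R+1)\delta$ for all $P\in\mathcal K$.

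**Lemma 4.5 (Reference Dynamics).** Using $N_SNh^{-(D+D_S+2)}\Lambda^{O(1)}$ episodes, one can find Lipschitz dynamics on $\mathcal X_L$ for which the following holds with probability at least $1-\eta/2$. Let $\widetilde{\mathcal M}$ combine these dynamics with the true mixture. For every policy on $\mathcal X_L$, the rounded real trajectory and the trajectory in $\widetilde{\mathcal M}$ are within $\xi$ in total variation. Moreover, $V^*_{\widetilde{\mathcal M}}\ge V^*_{\mathcal M}-2H\xi$.

The lemmas are proved in Appendices A and B. Together they give the main result.

**Theorem 4.6 (Sample Complexity of Lipschitz RMMDPs).** There is a universal constant $C$ such that, under Assumptions 2.2 and 2.3, Algorithm 1 returns an $\epsilon$-optimal policy with probability at least $1-\eta$. The number of episodes is at most
$$\frac{N^d\,\Lambda^{Cd(D+1)}}{\epsilon^{D+2}}\quad\text{with known dynamics},\qquad\frac{N_SN^d\,\Lambda^{Cd(D+1)}}{\epsilon^{D+D_S+2}}\quad\text{with unknown dynamics}.$$

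An $\epsilon$-net has about $N\epsilon^{-D}$ points, and only the constant $N$ is raised to the power $d$. With the discrete metric we have $N=SA$ and $D=0$, and the first bound has the form $(SA)^d/\epsilon^2$ of [1].

## 5 Lower Bound

The count in the introduction fixes the product of the radii but leaves their shape free. With $k$ special actions there are about $\log^{k-1}(1/\epsilon)$ dyadic shapes. We construct a metric space in which each shape must be searched separately.

**Theorem 5.1 (Lower Bound for Lipschitz RMMDPs).** Fix $D>0$ and $M\ge1$, and let $k=\lfloor\sqrt M\rfloor$. There are $c,\epsilon_0>0$, depending only on $M$ and $D$, such that the following holds for all $\epsilon<\epsilon_0$. There is a family of Lipschitz RMMDPs with known dynamics, $k$ states, $H=k$, $Z=2$, $D_A=D$ and $N_A=1+2/(2^D-1)$ on which finding an $\epsilon$-optimal policy with probability $2/3$ requires
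$$c\,\epsilon^{-(D+2)}\log^{k-1}(1/\epsilon)$$
episodes.

The proof is in Appendix C.

## 6 Conclusion

In Lipschitz RMMDPs, the exponent of $1/\epsilon$ is bounded independently of the number of contexts. It equals $D+2$ when the dynamics are known or the state space is fixed. The tabular hardness survives as a power of $\log(1/\epsilon)$, which lies between $\lfloor\sqrt M\rfloor-1$ and $O(M(D+1))$. It remains open whether the term $D_S$ can be removed for unknown dynamics. Our proof also needs nearby transitions to overlap, so it does not cover dynamics that are Lipschitz only in Wasserstein distance.

## Appendix A: Proof of Main Theorem 4.6

### A.1 Proof of Lemma 4.1

List the reward models of both mixtures as $u_0,\dots,u_{2M-1}$, and write $y_t=(x_t,r_t)$. Fix $u$ in this list. Expand $\prod_tu(y_t)$ from left to right, keeping a counter $j$ that starts at $0$. Split each factor as $u_j+(u-u_j)$, and increase $j$ whenever the second summand is chosen.

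If $u=u_i$, every term in which the counter passes $i$ vanishes. With $t_0=0$ and $t_{q+1}=H+1$, we get
$$\prod_{t=1}^Hu(y_t)=\sum_{q=0}^{d}\ \sum_{t_1<\dots<t_q}\ \prod_{j=1}^q(u-u_{j-1})(y_{t_j})\ \prod_{j=0}^q\ \prod_{t_j<t<t_{j+1}}u_j(y_t).$$
Average over $u$ under each mixture and subtract. Only the first product depends on $u$. It is a multilinear polynomial in the values $u(y_{t_j})$ with coefficients in $[-1,1]$. Its two averages therefore differ by at most $\sum_{\emptyset\ne\mathbf t'\subseteq\mathbf t}\Delta(x_{\mathbf t'})$.

Multiply by the policy and transition probabilities and sum over trajectories. Fix $\mathbf t$ and the rewards $r_{\mathbf t}=\mathbf z$. The remaining factors are the law of a blind policy that runs the given policy on simulated rewards. It feeds in $z_j$ at time $t_j$, and draws from $u_j$ between $t_j$ and $t_{j+1}$. The $\ell_1$ distance is thus at most
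$$\sum_{q=1}^d\binom HqZ^q2^q\zeta\le(4HZ)^d\zeta.\qquad\square$$

### A.2 Proof of Lemma 4.2

We prove a stronger claim by induction on $q$. Its data are:

- a starting time $t_0$ and times $t_0\le t_1<\dots<t_q\le H$;
- a nonnegative measure $\lambda$ for $s_{t_0}$;
- a blind policy $\pi$ started at $t_0$;
- a budget $\ell\in\{0,\dots,L\}$.

Write $\mathbb E_{\lambda,\pi}=\sum_s\lambda(s)\mathbb E_{s,\pi}$. Laws under $\lambda$ are not normalized.

**Claim.** There are a blind $\psi$, with $Q$ the law of $x_{\mathbf t}$ under $(\lambda,\psi)$, and triples $(\sigma_\tau,b_\tau,v_\tau)$ as follows. The triple is zero on paths of zero $(\lambda,\pi)$-mass. On all other paths, (d) and the pathwise inequalities in (a) and (b) hold. For every state $s$ and every blind $\pi'$,
$$\mathbb E_{s,\pi'}b_\tau\le(8J)^q2^{-\ell},\qquad \mathbb E_{\lambda,\pi}v_\tau\le(J^2N)^q2^{\ell D},\qquad \mathbb E_{\lambda,\pi}|\sigma_\tau|\le J^qQ.\tag{3}$$

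The lemma is the case $t_0=1$, $\lambda=\nu$, $\ell=L$. The claim is trivial if $\lambda=0$. For $q=0$ the space $\mathcal X^0$ is a single point, and we take $\sigma_\tau=1$, $b_\tau=0$ and $v_\tau=1/\|\lambda\|_1$. Now let $q\ge1$.

**Step 1: The exploration policy.** Let $P$ be the law of $x_{t_1}$ under $(\lambda,\pi)$. For a level-$l$ cell $c$ with $l\le\ell$ and $P(c)>0$, define:

- $c^-$, its parent cell, if $l\ge1$;
- $\Gamma_c$, the law of $(s,a^{(l)})$ for $(s,a)\sim P(\cdot\mid c)$, which is supported on $c$;
- $\pi_c$, the policy started at $t_1+1$ that draws a fictitious past from $(\lambda,\pi)$ conditioned on $x_{t_1}\in c$, and then continues as $\pi$.

For each *index* $(c,y,y')$ with $y,y'\in\mathcal X$, apply the induction hypothesis to the times $t_2,\dots,t_q$. Use starting time $t_1+1$, starting measure $T_y\wedge T_{y'}$, policy $\pi_c$ and budget $\ell-l$. Denote the results by $\psi',Q',\sigma',b',v'$.

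Let $\mathsf e_y$ be the point mass at $y$. With independent $y\sim\Gamma_c$ and $y'\sim\Gamma_{c^-}$, and with sums over level-$l$ cells, put
$$\begin{aligned}
Q_{l,1}&=\textstyle\sum_cP(c)\,\mathbb E[\mathsf e_y\otimes Q'_{c,y,y}],&&0\le l\le\ell,\\
Q_{l,2}&=\textstyle\sum_cP(c)\,\mathbb E[\mathsf e_y\otimes Q'_{c,y,y'}],&&1\le l\le\ell,\\
Q_{l,3}&=\textstyle\sum_cP(c)\,\mathbb E[\mathsf e_{y'}\otimes Q'_{c,y,y'}],&&1\le l\le\ell.
\end{aligned}$$
Each of these at most $J$ measures is dominated by the law of a blind policy. Follow $\pi$ until it proposes $x=(s,a)$ at time $t_1$, and then act as follows.

- *Mode $(l,1)$.* Set $c=c_l(x)$, play $y=(s,a^{(l)})$, and continue with $\psi'_{c,y,y}$.
- *Mode $(l,2)$.* Play the same $y$, draw $y'\sim\Gamma_{c^-}$ internally, and continue with $\psi'_{c,y,y'}$.
- *Mode $(l,3)$.* Play $y'=(s,a^{(l-1)})$. Draw a child $c$ of $c_{l-1}(x)$ with probability proportional to $P(c)$, draw $y\sim\Gamma_c$, and continue with $\psi'_{c,y,y'}$.

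Domination holds because the actual law of the next state is at least the starting measure of the index. Let $\psi$ choose a mode uniformly at random. Then
$$\textstyle\sum_{l,i}Q_{l,i}\le JQ.\tag{4}$$

**Step 2: Decomposing a point.** Fix a path $\tau$ of positive mass. Let $x=x_{t_1}$, $s'=s_{t_1+1}$ and $c_l=c_l(x)$. Let $\tau'$ be the part of the path from $s'$ onward.

Draw independent $y_l\sim\Gamma_{c_l}$ for $0\le l\le\ell$, and set $y_{\ell+1}=x$. Both $y_l$ and $y_{l-1}$ lie in $c_{l-1}$, so $\rho(y_l,y_{l-1})\le2^{3-l}$. Define
$$\kappa_{-1}=0,\qquad\kappa_l=\min_{l\le j\le\ell+1}\frac{T_{y_j}(s')}{T_x(s')}.$$
These numbers are nondecreasing, and $\kappa_{\ell+1}=1$. Summation by parts gives
$$\mathsf e_x=\sum_{l=0}^{\ell+1}(\kappa_l-\kappa_{l-1})\,\mathsf e_{y_l}+\sum_{l=1}^{\ell+1}\kappa_{l-1}\,(\mathsf e_{y_l}-\mathsf e_{y_{l-1}}).\tag{5}$$
There are at most $J$ terms. Write each as $\beta e$ with $\beta\in[0,1]$, and attach to it the following data. The index is used only for $l\le\ell$, and we set $T_{y_{-1}}=0$.

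| $\beta$ | $e$ | index | $\gamma$ | $u$ |
|---|---|---|---|---|
| $\kappa_l-\kappa_{l-1}$ | $\mathsf e_{y_l}$ | $(c_l,y_l,y_l)$ | $1$ | $(T_{y_l}-T_{y_{l-1}})_+$ |
| $\kappa_{l-1}$ | $\mathsf e_{y_l}-\mathsf e_{y_{l-1}}$ | $(c_l,y_l,y_{l-1})$ | $\rho(y_l,y_{l-1})$ | $T_{y_l}\wedge T_{y_{l-1}}$ |

Let $g_e$ be the function obtained by integrating the first argument of $g$ against $e$. In both rows, $u$ is at most the starting measure of the index, and
$$\|g_e\|_{\rm mix}\le\gamma\|g\|_{\rm mix},\qquad\beta\,T_x(s')\le u(s'),\qquad\gamma\|u\|_1\le2^{3-l}.\tag{6}$$
In the first row, the middle inequality holds because $\beta T_x(s')=(\kappa_lT_x(s')-T_{y_{l-1}}(s'))_+$. The last one there is the Lipschitz property of $T$.

**Step 3: Pathwise bounds.** Let $\mathbb E_y$ average over $y_0,\dots,y_\ell$. Expanding $e$ into its one or two point masses matches the terms with $l\le\ell$ to the modes $(l,i)$. Each mode inherits the weight $\beta$ and the index of its term. With $b'=1$ for the two terms at level $\ell+1$, define
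$$\sigma_\tau=\sum_{\text{terms},\ l\le\ell}\mathbb E_y[\beta\,e\otimes\sigma'_{\tau'}],\qquad b_\tau=\sum_{\text{all terms}}\mathbb E_y[\beta\gamma b'_{\tau'}],\qquad v_\tau=J\sum_{\text{modes}}\frac{\mathbb E_y[\beta v'_{\tau'}]}{P(c_l)}.$$

The induction hypothesis applies to $\tau'$ whenever $\beta>0$. Indeed, $u(s')>0$ by (6), and the actual past is among those that $\pi_{c_l}$ draws with positive probability.

The inequality in (a) now follows from (5) and (6). The two omitted terms are bounded using $|g_e|\le\|g_e\|_{\rm mix}$. Property (d) holds by construction.

For (b), consider a mode $(l,i)$ and its point $\tilde y\in\{y_l,y_{l-1}\}$. By induction, Cauchy–Schwarz and $\beta^2\le\beta$,
$$\mathbb E_y\big[\beta\,|\sigma'_{\tau'}|[|g(\tilde y,\cdot)|]\big]\le\sqrt{\mathbb E_y[\beta v'_{\tau'}]\ \mathbb E_y\,Q'[g(\tilde y,\cdot)^2]}\le\sqrt{\frac{\mathbb E_y[\beta v'_{\tau'}]}{P(c_l)}\,Q_{l,i}[g^2]}.$$
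Sum over the modes, apply Cauchy–Schwarz again, and use (4). This gives the inequality in (b).

**Step 4: Expectations.** Under any blind $\pi'$, condition on the past through $x$ and on the points $y_j$. Pasts of zero $(\lambda,\pi)$-mass contribute nothing. For the others, the next state has law $T_x$ and the continuation is a blind policy. By (6) and induction, a term with $l\le\ell$ contributes to $\mathbb E b_\tau$ at most
$$\gamma\|u\|_1(8J)^{q-1}2^{-(\ell-l)}\le8(8J)^{q-1}2^{-\ell}.$$
A term at level $\ell+1$ contributes at most $2^{2-\ell}$. Summing proves the first bound in (3).

For $l\le\ell$, the law of $(y_l,y_{l-1})$ depends on the past only through $c_l$. Averaging the past within a cell $c$ turns the continuation of $\pi$ into $\pi_c$. So for any nonnegative $F$ depending on the index and on $\tau'$, (6) gives
$$\mathbb E_{\lambda,\pi}\mathbb E_y[\beta F]\le\sum_cP(c)\ \mathbb E_{y_l\sim\Gamma_c,\ y_{l-1}\sim\Gamma_{c^-}}\ \mathbb E_{u,\pi_c}[F].$$
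The draw of $y_{l-1}$ is omitted when $l=0$. Since $u$ is at most the starting measure, induction bounds the innermost expectation. Taking $F=v'/P(c)$ yields
$$\mathbb E_{\lambda,\pi}v_\tau\le J\sum_{\text{modes}}N2^{lD}(J^2N)^{q-1}2^{(\ell-l)D}\le(J^2N)^q2^{\ell D}.$$
Taking $F=|e|\otimes|\sigma'|$ pointwise yields $\mathbb E_{\lambda,\pi}|\sigma_\tau|\le J^{q-1}\sum_{l,i}Q_{l,i}\le J^qQ$. $\square$

### A.3 Proof of Lemma 4.3

By (1), rounding a tuple changes any moment by at most $dh$.

**Known dynamics.** By Lemma 4.2(b), $\sigma_\tau$ has a density $\alpha_\tau$ with respect to $Q$, and $Q[\alpha_\tau^2]\le v_\tau$. Let $n=\lceil(J^2N)^dh^{-D-2}\rceil$. Average $\alpha_\tau(x_{\mathbf t})\mathbf 1\{r_{\mathbf t}=\mathbf z\}$ over a batch of $n$ fresh episodes of $\psi$, keeping $\tau$ fixed.

This average has mean $\sigma_\tau[\mathbf M_\theta(\cdot,\mathbf z)]$ and variance at most $v_\tau/n$. By Chebyshev's inequality and Lemma 4.2(a), with probability at least $3/4$ it estimates the moment at the rounded tuple of $\tau$ within
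$$W_\tau=b_\tau+2\sqrt{v_\tau/n}+dh.$$

For each net tuple reached by $\pi$, choose the path rounding to it that minimizes $W_\tau$. Take the median of its estimates over $\lceil8\log((ZNh^{-D})^d/\eta')\rceil$ batches, which are shared by all tuples. The test keeps the mixtures that agree with every median within the corresponding $W_\tau$.

By Hoeffding's inequality and a union bound, the truth passes with probability at least $1-\eta'$. Afterwards,
$$\mathbb E_\pi\omega([x_{\mathbf t}])\le2\,\mathbb E_\pi W_\tau\le2\big((8J)^d+2+d\big)h\le\delta.$$

**Unknown dynamics.** Apply Lemma 4.2 to the reference dynamics on $\mathcal X_L$. Let $Q^\circ$ be the real law of $[x_{\mathbf t}]$ under $\psi$. Then $\mathrm{TV}(Q,Q^\circ)\le\xi$.

*The test.* Let $\mathcal F$ consist of the $[0,1]$-valued functions $\sum_{m=1}^Mw_m\prod_ju_{m,j}(s_j)$ on $\mathcal S_L^q$ whose parameters are multiples of $h/M$ in $[0,1]$. Then
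$$\log|\mathcal F|\le M(d|\mathcal S_L|+1)\log(1+M/h).$$
For fixed actions and rewards, rounding parameters down puts every moment function uniformly within $2dh$ of a member of $\mathcal F$.

For $f,f'\in\mathcal F$ and $\mathbf a\in\mathcal A_L^q$, define a test function on $\mathcal X_L^q$ by
$$\phi=\mathbf 1\{\text{the actions equal }\mathbf a\}\ \mathrm{sgn}(f-f')\,\big(|f-f'|-6dh\big)_+.$$
Set $\iota=\log(3|\mathcal F|^2(Z|\mathcal A_L|)^d/\eta')$. Run $\psi$ for $n=\lceil32(J^3N)^d\iota h^{-D-2}\rceil$ episodes. Let $\mathbf y_i$ be the rounded tuple of episode $i$, and let $\mathbf r_i$ be its rewards at the times $\mathbf t$. The test keeps $\theta$ if, for all $\phi$ and $\mathbf z$,
$$\Big|\sum_i\phi(\mathbf y_i)\big(\mathbf 1\{\mathbf r_i=\mathbf z\}-\mathbf M_\theta(\mathbf y_i,\mathbf z)\big)\Big|\le dh\sum_i|\phi(\mathbf y_i)|+\sqrt{\iota\sum_i\phi(\mathbf y_i)^2}.\tag{7}$$

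With probability at least $1-\eta'$, two events hold. First, the truth satisfies (7), by Hoeffding's inequality conditional on the real paths. Second, by the multiplicative Chernoff bound, every $\phi$ with $nQ^\circ[\phi^2]\ge16\iota$ has $\sum_i\phi(\mathbf y_i)^2\ge8\iota$.

*Consequence for survivors.* Take two surviving mixtures and any $\mathbf z$, and let $g$ be the difference of their moments. Then $|g|\le1$ and $\|g\|_{\rm mix}\le2$.

For each $\mathbf a$, build $\phi_{\mathbf a}$ from the approximants $f,f'$ of these two mixtures. On tuples with actions $\mathbf a$ we have $|g-(f-f')|\le4dh$, and hence
$$\phi_{\mathbf a}g\ge\phi_{\mathbf a}^2+2dh|\phi_{\mathbf a}|,\qquad|g|\le|\phi_{\mathbf a}|+10dh.$$
The first inequality and (7), applied to both mixtures, give $\sum_i\phi_{\mathbf a}(\mathbf y_i)^2\le4\iota$. Therefore $Q^\circ[\phi_{\mathbf a}^2]\le16\iota/n$.

*Bounding the width.* Let $E=\{\mathbf y:Q^\circ(\mathbf y)<Q(\mathbf y)/2\}$, so that $Q(E)\le2\xi$. Fix a path $\tau$ of positive probability under $\pi$. By Lemma 4.2(d), $\sigma_\tau$ involves at most $J^d$ action tuples. Let $\Phi$ be the sum of $|\phi_{\mathbf a}|$ over these tuples. The summands have disjoint supports, so $Q[\Phi^2\mathbf 1_{E^c}]\le32J^d\iota/n$. Parts (a) and (b) give
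$$|g(x_{\mathbf t})|\le2b_\tau+10dh\,|\sigma_\tau|[1]+|\sigma_\tau|(E)+\sqrt{32J^d\iota v_\tau/n}.$$
The right side does not depend on the two mixtures or on $\mathbf z$, so it bounds $\omega(x_{\mathbf t})$. Taking expectations and using (a), (b) and (c),
$$\mathbb E_\pi\omega(x_{\mathbf t})\le2(8J)^dh+J^d(10dh+2\xi)+h\le\delta.$$
Finally, $\iota\le N_Sh^{-D_S}\Lambda^{O(1)}$, which gives the stated number of episodes. $\square$

### A.4 Proof of Lemma 4.4

Let $F_r=\max_{P\in\mathcal K}\sum\omega_r\min(P,2^{r-R})$. Then $F_0\le\delta$ and $F_R=\max_PP[\omega_R]$.

Let $P'$ attain $F_r$, and put $p=\min(P_r,2^{r-R})$ and $p'=\min(P',2^{r-R})$. Using $(P_r+P')/2$ in the definition of $F_{r-1}$,
$$2F_{r-1}\ge\sum\omega_{r-1}\big(p+(p'-p)_+\big)\ge\sum\omega_{r-1}p+\sum\omega_r(p'-p).$$
The first sum on the right is at least $F_r$, by the choice of $P_r$ and because $\omega_{r-1}\ge\omega_r$. The second is at least $F_r-\delta$. Hence $F_r\le F_{r-1}+\delta/2$, and the lemma follows. $\square$

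### A.5 Proof of Theorem 4.6

There are at most $dH^dR$ rounds. With probability at least $1-\eta$, Lemma 4.3 holds in all of them, and Lemma 4.5 holds if it is used. The true mixture then remains in $\mathcal C$.

For each $\mathbf t$, the laws of $[x_{\mathbf t}]$ under blind policies form a polytope. They live on at most $N^dh^{-dD}\le2^R\delta$ points, so Lemma 4.4 applies. Let $\Delta$ compare the true and the selected mixture. Under the reference dynamics, every blind policy satisfies
$$\mathbb E_\pi\Delta(x_{\mathbf t})\le(R+1)\delta+2dh\le3R\delta.$$
By Lemma 4.1, the returned policy is $6H(4HZ)^dR\delta$-optimal for the true mixture under the reference dynamics. By Lemma 4.5, passing to the real system loses at most $4H\xi$ more. The total is at most $\epsilon$ by (2).

The episode counts follow from Lemmas 4.3 and 4.5, together with $1/h\le\Lambda^{O(d)}/\epsilon$ and $D_S\le D$. $\square$

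## Appendix B: Learning the Dynamics

### B.1 Proof of Lemma 4.5

**The rounded model.** Treat $\nu$ as the transition from a dummy pair at time $0$. For $x\in\mathcal X_L$ or the dummy pair, let $\bar T_x$ be the law of $[s']$ for $s'\sim T_x$. These dynamics are Lipschitz, since rounding cannot increase total variation. Let $\bar{\mathcal M}$ combine them with the true mixture.

Under any policy on $\mathcal X_L$, the rounded real trajectory is within $2Hh$ of the trajectory in $\bar{\mathcal M}$ in total variation.

Conversely, a policy in $\bar{\mathcal M}$ can imitate any real policy. After playing $x$ and observing $\bar s'$, it draws $s'\sim T_x$ conditioned on $[s']=\bar s'$. It feeds $s'$ to the real policy and plays the rounded action. The simulated trajectory is within $2Hh$ of the real one, so $V^*_{\bar{\mathcal M}}\ge V^*_{\mathcal M}-4H^2h$.

**Exploration.** Let $X=|\mathcal X_L|+1$. Take the least $K$ with $K\ge81X\iota/h^2$, where now $\iota=|\mathcal S_L|+\log(4XHK/\eta)$. Before episode $k\le K$, let $\hat T^k$ be the empirical rounded kernel, built from $n_k(x)$ visits to $x$. Put
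$$e_k(x)=\min\{1,\sqrt{\iota/n_k(x)}\}+2h.$$
In episode $k$, play a blind policy $\pi_k$ on $\mathcal X_L$ that maximizes the expectation of $\sum_{t=0}^{H-1}e_k(x_t)$ under $\hat T^k$. Call the maximum $U_k$.

Apply the Azuma–Hoeffding inequality with a union bound over pairs, visit counts and subsets of $\mathcal S_L$. With probability at least $1-\eta/4$, $e_k(x)$ always bounds the total variation from $\hat T^k_x$ to $\bar T_x$. It also bounds the distance to the rounded real transition from any point that rounds to $x$.

By telescoping, the total variation between two path laws is at most the expected sum of the one-step distances under either law. Thus the path laws of $\hat T^k$ and $\bar T$ are within $U_k$ for all blind policies. Since $\sum_te_k\le3H$, the same inequality gives
$$U_k\le4H\,\mathbb E^{\rm real}_{\pi_k}\sum_te_k([x_t]).$$

At most $2H$ visits to a given $x$ occur in episodes with $n_k(x)<H$. In later episodes, the $i$-th visit has $n_k(x)\ge i/2$. Summing over visits and applying Azuma–Hoeffding again gives, with probability at least $1-\eta/4$,
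$$\sum_{k\le K}\mathbb E^{\rm real}_{\pi_k}\sum_te_k([x_t])\le2HhK+2HX+3\sqrt{\iota XHK}+3H\sqrt{\iota K}\le3HhK.$$
So some episode $k$ has $U_k\le12H^2h$.

**The reference dynamics.** For that $k$, choose any Lipschitz dynamics whose path laws are within $12H^2h$ of those of $\hat T^k$ for all blind policies. Such dynamics exist, because $\bar T$ qualifies. They are within $24H^2h$ of $\bar T$ in the same sense.

Fixing the context and all random seeds for rewards and actions turns any policy into a deterministic blind one. The bound therefore extends to full trajectories under all policies. Combining it with the comparison between $\mathcal M$ and $\bar{\mathcal M}$ proves both assertions. Finally, $K\le N_SNh^{-(D+D_S+2)}\Lambda^{O(1)}$. $\square$

## Appendix C: Proof of the Lower Bound

### C.1 Proof of Theorem 5.1

**Contexts.** We use a moment-matching construction in the manner of [5]. Let $(i,j)$ be uniform on $[k]^2$, duplicating contexts and splitting their weights if $k^2<M$. Define
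$$X_t=\gamma\,i\,(1-\lambda_i\mathbf 1\{j=t\}),\qquad t\in[k].$$
For $I\subseteq[k]$ of size $q\ge1$,
$$\mathbb E\prod_{t\in I}X_t=\frac{\gamma^q}{k}\sum_{i=1}^ki^q\Big(1-\frac{q\lambda_i}{k}\Big).$$
The matrix $(i^q)_{q,i\in[k]}$ is invertible. We can therefore choose $\lambda$, independently of $\gamma$, so that this moment is $0$ for $q<k$ and $\gamma^k$ for $q=k$. Then choose $\gamma>0$ so that $|X_t|\le1/2$.

**The metric space.** Choose $L$ so that $\kappa=\gamma^k2^{-L}\in[4\epsilon,8\epsilon)$. For each $l=0,\dots,L$, create $\lceil2^{lD}\rceil$ actions of level $l(a)=l$. Give distinct actions the distance $2^{-\min(l(a),l(a'))}$, which defines an ultrametric.

A $2^{-l}$-separated set contains at most one action of level at least $l$. Its size is thus at most $1+2\cdot2^{lD}/(2^D-1)$, as required. The $k$ states have the discrete metric and are visited in a fixed order.

**The instances.** A *candidate* is a sequence $\mathbf a^*$ of $k$ actions whose levels sum to $L$. The number of candidates satisfies
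$$G\ge\binom{L+k-1}{k-1}2^{LD}.$$
In instance $\mathbf a^*$, rewards lie in $\{-1,1\}$. Given the context, the mean reward at time $t$ is $2^{-l(a_t^*)}X_t\mathbf 1\{a_t=a_t^*\}$. This model is Lipschitz, because every other action is at distance at least $2^{-l(a_t^*)}$ from $a_t^*$.

Let $\mathbb P_0$ be the model with independent uniform rewards. By the moment identities, the likelihood ratio of a trajectory with respect to $\mathbb P_0$ is
$$1+\kappa\,\mathbf 1\{a_{1:k}=\mathbf a^*\}\,r_1\cdots r_k.$$
Consequently,
$$V^\pi=\kappa\,\mathbb E_0^\pi\big[\mathbf 1\{a_{1:k}=\mathbf a^*\}\,r_1\cdots r_{k-1}\big].$$
Play $a_1^*,\dots,a_{k-1}^*$, and then play $a_k^*$ exactly when $r_1\cdots r_{k-1}=1$. This shows $V^*\ge\kappa/2$. An $\epsilon$-optimal policy must therefore have $\mathbb P_0^\pi(a_{1:k}=\mathbf a^*)\ge1/4$. In particular, any policy is $\epsilon$-optimal for at most four candidates.

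**The information bound.** Suppose an algorithm uses $K$ episodes, and let $n(\mathbf a^*)$ count those in which it plays $\mathbf a^*$. For $\kappa\le1/2$, the KL divergence from the law of its data under $\mathbb P_0$ to the law in instance $\mathbf a^*$ is
$$-\tfrac12\log(1-\kappa^2)\,\mathbb E_0n(\mathbf a^*)\le\kappa^2\,\mathbb E_0n(\mathbf a^*).$$
Average over candidates, and apply Pinsker's and Jensen's inequalities. The average success probability is at most
$$\frac4G+\sqrt{\frac{\kappa^2K}{2G}}.$$
For small $\epsilon$ we have $G\ge24$, so success probability $2/3$ requires
$$K\ge\frac{G}{2\kappa^2}\ge c\,\epsilon^{-(D+2)}\log^{k-1}(1/\epsilon).\qquad\square$$
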